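\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\cO}{\mathcal O}
\newcommand{\sect}[2]{\bigskip\noindent #1.\ \ \underline{#2}.\par\nopagebreak\medskip}
\newcommand{\stmt}[1]{\medskip\noindent\underline{#1}.\ }
\newcommand{\pf}{\medskip\noindent Proof:\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large THE LOCAL STRUCTURE OF FINITE DIMENSIONAL\\[4pt]
ANALYTIC FILTERS FOR ARBITRARY SIGNALS\\[4pt]
IN ADDITIVE WHITE NOISE}\\[12pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

The starting point of this note is Zakai's observation \cite{Z} that Wonham's
nonlinear filter \cite{W} can be replaced by a linear equation. We show that,
for any signal independent of the noise, a finite dimensional optimal filter
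with analytic coefficients is locally a cascade of linear equations. Earlier
work is reviewed in Section~VIII.

\sect{I}{Statement of the problem}

Let $x(t)$ be a measurable process with values in $\R^m$ and with
$\int_0^t|x|^2ds<\infty$ a.s. Let $\theta(t)$, the quantity to be estimated, be
a real random variable with $E|\theta(t)|<\infty$. We observe
\[ dy(t)=x(t)\,dt+dw(t),\qquad y(0)=0, \]
where $w$ is a standard Brownian motion independent of $(x,\theta)$. Any other
noise level is obtained by rescaling $x$ and $y$. Nothing else is assumed about
$(x,\theta)$. It need not be Markov, stationary or bounded.

A \emph{filter with $n$ integrators} is a Stratonovich system
\begin{equation}\label{filter}
 d\xi=a(t,\xi)\,dt+\sum_{k=1}^m b_k(t,\xi)\circ dy_k,\qquad \xi(0)=\xi_0,
\end{equation}
with an output $c(t,\xi(t))$. Here $\xi$ lies in an analytic manifold of
dimension $n$, and $a,b_k,c$ are real analytic on an open set of points
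$(t,\xi)$ containing $(0,\xi_0)$. We call the filter \emph{optimal} if
$(0,\xi_0)$ has a neighbourhood, with exit time $\tau$, such that for every $t$
\begin{equation}\label{opt}
 c(t,\xi(t))=E\{\theta(t)\mid y(s),\ s\le t\}\qquad\text{a.s. on }\{t<\tau\}.
\end{equation}
The problem is to find what an optimal filter can look like.

A \emph{cascade} is a system in variables $v_j\in\C^{n_j}$, $j=1,\dots,\ell$,
of the form
\begin{equation}\label{cascade}
 dv_j=\sum_{k}\sum_i r_{jki}(t,v_1,\dots,v_{j-1})\,R_{ji}(v_j)\circ dy_k ,
\end{equation}
where for each $j$ the $R_{ji}$ are a basis of a finite dimensional Lie algebra
of vector fields. Its output is a function of $(t,v_1,\dots,v_\ell)$. All these
functions are holomorphic near the initial point. The filter is
\emph{equivalent at $(t_*,\xi_*)$} to another system if the following holds.
When both are started at time $t_*$, the filter from $\xi_*$, and both are fed
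the same input, their outputs agree until they leave certain neighbourhoods of
their initial points.

\stmt{Theorem}
\emph{Every optimal filter with $n$ integrators is equivalent at $(0,\xi_0)$ to
a cascade \eqref{cascade} with $n_1+\dots+n_\ell\le n$. It is therefore also
equivalent there to a chain of $\ell\le n$ linear matrix equations
\begin{equation}\label{linear}
 d\Psi_j=\sum_k B_{jk}(t,\Psi_1,\dots,\Psi_{j-1})\,\Psi_j\circ dy_k,
 \qquad j=1,\dots,\ell,
\end{equation}
started at the identity, with holomorphic coefficients and output. The same
holds at every point which can be reached from $(0,\xi_0)$ along trajectories
of the fields $\partial_t+a,\,b_1,\dots,b_m$.}

\stmt{Corollary}
\emph{An optimal filter with one integrator is equivalent at $(0,\xi_0)$ to a
Riccati equation
$dv=\sum_k(\alpha_k(t)+\beta_k(t)v+\gamma_k(t)v^2)\circ dy_k$. If it has the
form $d\xi=a(\xi)\,dt+dy$ and its output depends on $\xi$, then
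$a'''=\kappa a'$ near $\xi_0$ for some constant $\kappa$.}
\medskip

Thus a linear $a$ (Kalman--Bucy) and $a=-\nu\sinh2\xi$ (the random telegraph
signal) are possible. With $a=-\xi^3$ or $a=-\tanh\xi$, no analytic output
depending on $\xi$ is optimal for any pair $(x,\theta)$. Section~VII shows that
one stage does not suffice in the theorem, and that every finite dimensional
complex simple Lie algebra occurs as a stage.

The proof runs as follows. The output of an optimal filter is a quotient of
entire functions of the input, of order two (Section~II). Every analytic system
has a triangular form whose stages are either finite dimensional or belong to
Cartan's infinite families (Section~III). The growth estimate survives, in a
weaker form, when time is allowed to run back and forth $N$ times. A certain
equation then has at most $\exp(C\log^2N)$ solutions (Section~IV). An infinite
stage on a line is excluded by uniformization (Section~V). Any other infinite
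stage can imitate a horseshoe map and produce $e^{cN}$ solutions (Section~VI).

\sect{II}{A general expression for the output}

For $u\in L^2([0,t];\C^m)$ let
\[ \psi_t(u)=E\Big\{\theta(t)\exp\Big[\int_0^t x\cdot u\,ds
      -\frac12\int_0^t|x|^2ds\Big]\Big\}, \]
and let $\phi_t(u)$ be the same expression with $\theta(t)$ replaced by $1$.
The real part of the exponent is at most $\|u\|_2^2/2$. Hence $\psi_t$ and
$\phi_t$ are entire on every finite dimensional space of inputs, and
\begin{equation}\label{growth}
 |\psi_t(u)|+|\phi_t(u)|\le(1+E|\theta(t)|)\,e^{\|u\|_2^2/2},
 \qquad \phi_t(u)>0\ \text{ for real }u .
\end{equation}

\stmt{Lemma 1}
\emph{Let $u$ be real and smooth, and let $\xi^u$ solve \eqref{filter} with
$dy$ replaced by $u\,dt$. If this trajectory stays up to time $t$ in the
neighbourhood used in \eqref{opt}, then
$c(t,\xi^u(t))=\psi_t(u)/\phi_t(u)$.}

\pf Let $\mu$ be Wiener measure on $[0,t]$. For real $h\in L^2$ put
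$\Lambda_h=\exp(\int h\cdot dy-\frac12\|h\|_2^2)$. Let $\tilde\psi$ and
$\tilde\phi$ be the averages of $\theta(t)\Lambda_x$ and $\Lambda_x$ over the
law of $(x,\theta(t))$, with $y$ held fixed. By Bayes' formula \cite{KS}, the
law of $y$ is equivalent to $\mu$ and the right side of \eqref{opt} is
$\tilde\psi/\tilde\phi$.

Let $A_\delta(h)$ be the set of paths at uniform distance less than $\delta$
from $\int_0^\cdot h$. The ratio $\mu(A_\delta(h))/\mu(A_\delta(0))$ lies
between $e^{-\|h\|_2^2/2}$ and $1$, and it tends to the first of these numbers
as $\delta\to0$ \cite[Sections 2.8, 4.7]{Bo}. Let $E_\delta$ be expectation
under $\mu$ conditioned on $A_\delta(u)$. By the Cameron--Martin formula,
\[ E_\delta\Lambda_h=\frac{\mu(A_\delta(u-h))}{\mu(A_\delta(u))}
   \le e^{\|u\|_2^2/2},\qquad
   E_\delta\Lambda_h\to\Lambda_h^u:=e^{\int h\cdot u-\|h\|_2^2/2}. \]
Applying the limit to $h$ and to $2h$ gives
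$E_\delta|\Lambda_h-\Lambda_h^u|^2\to0$. Since also
$E_\delta|\Lambda_h-\Lambda_h^u|\le2e^{\|u\|_2^2/2}$, dominated convergence
gives $E_\delta|\tilde\psi-\psi_t(u)|\to0$ and
$E_\delta|\tilde\phi-\phi_t(u)|\to0$.

Cut off the coefficients of \eqref{filter} away from the trajectory $\xi^u$.
By the theorem of Stroock and Varadhan \cite[Theorem VI.8.2]{IW}, $\xi$
converges uniformly to $\xi^u$ in probability under the same conditioned laws.
Letting $\delta\to0$ in \eqref{opt} proves the lemma.\done

\sect{III}{Some transformations on the filter}

All manifolds, vector fields and Lie algebras are now complex. We write $e^X$
for the time one map of a field $X$.

\smallskip\noindent\emph{Removal of the drift.}
Write $\xi=\chi_t(\eta)$, where $\chi_t$ is the flow of $a$, and take $\xi_0$
as the origin. This is the substitution $\Gamma=e^{-At}\psi$ of
\cite[Section VI]{Z}. Keeping the names $b_k$ and $c$, we obtain from Lemma~1
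\begin{equation}\label{io}
 \frac{d\eta}{dt}=\sum_k u_k(t)\,b_k(t,\eta),\quad\eta(0)=0,\qquad
 c(t,\eta(t))=\frac{\psi_t(u)}{\phi_t(u)}
\end{equation}
for $0<t\le T$ and all smooth real $u$ with $\|u\|_1<r_0$. We choose $T$ so
small that $b_k$ and $c$ are holomorphic and bounded for $|t|<5T$ and $\eta$ in
a polydisc $U$. We shall shrink $U$ and $r_0$ a finite number of times.

Call the fields $b_k(t,\cdot)$, $0\le t\le T$, the \emph{letters}. Let $\fg$ be
the Lie algebra which they generate. Let $\cO$ be the smallest vector space of
functions which contains the $c(t,\cdot)$, $0<t\le T$, and is stable under
$\fg$.

\smallskip\noindent\emph{Reduction} (cf.\ \cite{Su}).
By Nagano's theorem \cite{Na}, a Lie algebra of analytic fields is tangent to a
submanifold through $0$ whose tangent space at $0$ consists of the values of
these fields. We call it the leaf. Restricting to the leaf of $\fg$, we may
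assume that $\fg$ is transitive.

Consider next the ideal of germs generated by the minors of a given size of the
matrix $(Yf)$, $Y\in\fg$, $f\in\cO$. Since $XYf=YXf+[X,Y]f$, it is stable under
$\fg$, hence under all partial derivatives. So it is zero or the whole ring,
and the differentials of the elements of $\cO$ have constant rank. Take a
maximal independent set of elements of $\cO$ as the new state. Every element of
$\cO$ is a function of this state, so the letters and the output pass to the
quotient. By analyticity in $t$, the same is true of $b_k(t,\cdot)$ and
$c(t,\cdot)$ for $|t|<5T$.

We obtain an equivalent system, the \emph{reduced filter}, for which \eqref{io}
still holds. Its dimension is at most $n$ and is again denoted by $n$. Its
algebra $\fg$ is transitive, and $\cO$ contains a coordinate system
$f=(f_1,\dots,f_n)$. If $n=0$ there is nothing to prove.

\smallskip\noindent\emph{Triangular form.}
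Let $\fg_0$ be the subalgebra of fields vanishing at $0$.

\stmt{Lemma 2}
\emph{Let $\fg$ be transitive, let $\fk\supset\fg_0$ be a subalgebra, and let
$V$ be the leaf of $\fk$. There are coordinates $(p,v)$, $v\in V$, in which
every $X\in\fg$ has the form
\[ X=\sum_i\alpha_i(p)\frac{\partial}{\partial p_i}+R_p(v), \]
where the Taylor coefficients of $R_p$ with respect to $p$ belong to
$\fk|_V$.}

\pf Let $Y_1,\dots,Y_d\in\fg$ give a basis of $\fg/\fk$, and put
$\Theta_p=e^{p_1Y_1}\circ\dots\circ e^{p_dY_d}$. We use the coordinates
$(p,v)\mapsto\Theta_p(v)$. The fields $X_p=\Theta_p^*X$ and
$Y_{i,p}=(D\Theta_p)^{-1}\partial\Theta_p/\partial p_i$ are holomorphic in $p$.
Their Taylor coefficients are iterated brackets, so they lie in $\fg$. Also
$Y_{i,0}=Y_i$. Hence there are unique holomorphic $\alpha_i(p)$ such that
$R_p=X_p-\sum\alpha_i(p)Y_{i,p}$ is tangent to $V$ at the point $0$. Each Taylor
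coefficient of $R_p$ lies in $\fg$ and agrees at $0$ with an element of $\fk$.
It therefore lies in $\fk$, and $R_p$ is tangent to $V$ everywhere.\done

Take for $\fk$ a minimal subalgebra strictly containing $\fg_0$. Then
$\fk|_V$ is \emph{primitive}: it is transitive, and its fields vanishing at $0$
form a maximal subalgebra. The projection of $\fg$ to the variables $p$ is
again transitive, and we repeat the construction there. This gives a tower of
projections $U=U_\ell\to\dots\to U_0=\{0\}$, with fibre coordinates
$v_j\in\C^{n_j}$ and primitive fibre algebras $\fh_j$. If all the $\fh_j$ are
finite dimensional, Lemma~2 applied to the letters gives \eqref{cascade}. The
$r_{jki}$ are holomorphic, since they are linear functions of finitely many
derivatives of $b_k$ with respect to $v_j$.

\emph{Suppose then that some $\fh=\fh_j$ is infinite dimensional.} We derive a
contradiction. Write $U'=U_j$ and $q=\dim U'$. Let $\pi:U\to U'$ be the
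projection, and let $X'$ be the projection of $X\in\fg$. On $U'$ we use the
notation $(p,v)$, $\fk$, $V=\{p=0\}$ of Lemma~2, so that $\fh=\fk|_V$.

We use Cartan's classification \cite{Gu}. Up to a formal change of coordinates,
a closed infinite dimensional primitive Lie algebra of formal vector fields
over $\C$ is one of the following:
\begin{itemize}
\item all fields;
\item the fields preserving the standard volume form (in dimension at least
two) or symplectic form, either exactly or up to a constant factor;
\item the fields preserving the standard contact structure.
\end{itemize}
Each has a closed ideal of codimension at most one which has no nontrivial
closed ideals. In the second case this ideal consists of the fields preserving
the form exactly. In the other cases it is the whole algebra.

\stmt{Lemma 3}
\emph{Let $\fk^1$ consist of the fields in $\fk$ whose $p$-component is
$O(|p|^2)$. There are linear coordinates $v=(z_1,z_2,\dots)$ such that each of
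the following is the lowest order term of $X|_V$ for some $X\in\fk^1$:
\[ z_1\partial_1\quad\text{if }n_j=1;\qquad\qquad
   z_1\partial_2,\ \ z_2\partial_1,\ \ z_1^2\partial_2\quad\text{if }n_j\ge2 .\]}

\noindent Proof: The closure $\hat\fh$ of $\fh$ among formal fields is
primitive, because $\hat\fh=\fh+\hat\fh_0$. The algebra $\fk^1$ is the kernel
of the homomorphism which takes the linear part of the $p$-component. So it is
an ideal of finite codimension in $\fk$. The closure of $\fk^1|_V$ is then a
closed ideal of finite codimension in $\hat\fh$, and it contains the simple
ideal just described.

It is enough to find the listed terms in that ideal. For $n_j=1$ it contains
all fields. For $n_j\ge2$ the three fields preserve volume and the form
$dz_1\wedge dz_2+\cdots$. They also preserve the contact form
$dz_0+z_1dz_2-z_2dz_1+\cdots$, once the higher order term
$-\frac13z_1^3\partial_0$ is added to the last one.\done

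Choose $Z_0\in\fg$ such that $Z_0'$ is the first field supplied by Lemma~3.
Choose $Z_1,\dots,Z_q\in\fg$ such that the $Z_i'(0)$ are the coordinate
vectors, with $Z_1'(0)=\partial_1$ if $n_j=1$ and $Z_1'(0)=\partial_2$
otherwise. We may assume that $Z_1',\dots,Z_q'$ are a basis at every point of
$U'$. Let $F$ be the coefficient of $Z_1'$ in the expansion of $Z_0'$ in this
basis. It is holomorphic on $U'$, and
\begin{equation}\label{F}
 F(0,v)=z_1+O(|v|^2).
\end{equation}

\sect{IV}{Inputs which run back and forth in time}

A \emph{word} is a finite sequence of letters $X_1,\dots,X_N$. For $s\in\C^N$
put
\[ \Phi_s=e^{s_NX_N}\circ\dots\circ e^{s_1X_1}, \]
and let $\Phi_s'$ be formed in the same way from the $X_i'$. If the times
carried by the letters were increasing, $\Phi_s$ would be the response to a
train of impulses with amplitudes $s_i$. In a word the times may come in any
order.

Call $s$ \emph{admissible} if the broken trajectory which defines $\Phi_s'(0)$
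stays in $U'$. The admissible $s$ form an open set. This set is connected,
since $s_N,s_{N-1},\dots$ can be brought to zero in turn.

\stmt{Proposition}
\emph{(i) For every word, the function $F(\Phi'_s(0))$ extends from the
admissible set to a meromorphic function on $\C^N$.}

\emph{(ii) Fix $d\ge1$, $S>0$ and $\kappa\ne0$. There is a constant $C$ with
the following property. Take any word of length $N\ge2$. Take any polynomials
$s_1(\lambda),\dots,s_N(\lambda)$ of degree at most $d$ which vanish at $0$ and
have coefficients of modulus at most $S$. Then there are at most
$\exp(C\log^2N)$ points $|\lambda|\le2$ at which $s(\lambda)$ is admissible and
$F(\Phi'_{s(\lambda)}(0))=\kappa$.}
\medskip

We first need a lemma on poles. For a convergent series
$g(\lambda)=\sum g_k\lambda^k$, let $\rho_i$ be the radius of the largest disc
about $0$ in which $g$ is meromorphic with fewer than $i$ poles, counted with
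multiplicity. Hadamard's theorem \cite{Ha} states that
\begin{equation}\label{had}
 \limsup_{k\to\infty}\,\big|\det(g_{k+\alpha+\beta})_{0\le\alpha,\beta<i}\big|^{1/k}
 =\frac1{\rho_1\cdots\rho_i}\,,
\end{equation}
where $1/\infty=0$.

\stmt{Lemma 4}
\emph{Let $g(\zeta,\lambda)$ be holomorphic for $|\zeta|<3$, $|\lambda|<r$, and
let $\rho_i(\zeta)$ be the radii of $g(\zeta,\cdot)$. Let $\epsilon>0$ be
small and $A>0$. Suppose that $\rho_i(\zeta)\ge r\,i^{A}$ for all $i$ and all
$\zeta\in[0,\epsilon]$. Then, with an absolute constant $c_0>0$,
\[ \rho_i(1)\ge r\,(i/e)^{\,c_0A/\log(1/\epsilon)}\qquad\text{for all }i. \]}

\noindent Proof: Fix $i$. Let $h_k(\zeta)$ be $1/k$ times the logarithm of the
modulus of the determinant in \eqref{had}. These functions are subharmonic. By
Cauchy's inequalities they are uniformly bounded above on $|\zeta|\le2$. By
\eqref{had}, their upper limit is at most $-i\log r$ everywhere, and at most
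$-i\log r-A\log i!$ on $[0,\epsilon]$.

In the disc $|\zeta|<2$ slit along $[0,\epsilon]$, the harmonic measure of the
slit seen from $1$ is at least $c_0/\log(1/\epsilon)$. This follows by
comparison with the Green function of the complement of the slit, which is
$\log|4\zeta/\epsilon|+O(\epsilon)$ for $|\zeta|\ge1$. Bound $h_k(1)$ by the
integral of $h_k$ against harmonic measure, and apply Fatou's lemma. We get
\[ -i\log\rho_i(1)\le\limsup_k h_k(1)
   \le-i\log r-\frac{c_0A}{\log(1/\epsilon)}\log i!\,. \]
Since $i!\ge(i/e)^i$, the lemma follows.\done

\noindent Proof of the Proposition: The positive constants $C,c_1$ may change
from line to line. They do not depend on the word or on $N$.

\smallskip\noindent\emph{Step 1: $F$ in terms of the output.}
Call a function of $s$ \emph{elementary} if it has the form $h(\Phi_s(0))$ or
$Y(h\circ\Phi_s)(0)$, with fixed $h\in\cO$ and $Y\in\fg$. It is defined for
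small $s$. By transitivity, the Jacobian matrix $J=D(f\circ\Phi_s)(0)$ has
elementary entries. The vectors
\[ W_i=D\pi(0)\,(\operatorname{adj}J)\,(Z_if)(\Phi_s(0))
      =\det J\cdot D\Phi_s'(0)^{-1}Z_i'(\Phi_s'(0)),\quad 0\le i\le q, \]
are therefore polynomials in elementary functions. Put
\[ D_0=\det(W_0,W_2,\dots,W_q),\qquad D_1=\det(W_1,W_2,\dots,W_q). \]
By Cramer's rule,
\begin{equation}\label{cramer}
 D_0(s)=F(\Phi_s'(0))\,D_1(s)\qquad\text{for small }s.
\end{equation}
The values $D_0(0)=0$ and $D_1(0)\ne0$ do not depend on the word. Let $D$ be
any one of $D_0$, $D_1$, $D_0-\kappa D_1$.

\smallskip\noindent\emph{Step 2: deformation of time.}
Consider first $c(t^*,\Phi_s(0))$, where $t^*\in(0,T]$ is fixed and
$X_i=b_{k_i}(t_i,\cdot)$. Divide $[0,1]$ into $2N+1$ equal intervals, and let
$I_i$ be the one numbered $2i$. Choose smooth functions $0\le\chi_i\le CN$ with
support in $I_i$ and integral one. Choose a smooth $\gamma:[0,1]\to[0,T]$ with
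\[ \gamma(0)=0,\qquad\gamma(1)=t^*,\qquad\gamma=t_i\text{ on }I_i,\qquad
   |\gamma'|\le CN . \]
Put $t_\zeta(\sigma)=(1-\zeta)t^*\sigma+\zeta\gamma(\sigma)$, and define
$G(\zeta,s)=c(t^*,\eta(1))$, where
\[ \frac{d\eta}{d\sigma}=\sum_i s_i\,\chi_i(\sigma)\,
   b_{k_i}(t_\zeta(\sigma),\eta),\qquad\eta(0)=0 . \]
For $|\zeta|<3$ we have $|t_\zeta|\le4T$. So $G$ is holomorphic and bounded by
$C$ for $|\zeta|<3$ and $\sum|s_i|<c_1$. Moreover
$G(1,s)=c(t^*,\Phi_s(0))$.

For real $\zeta\in[0,c_1/N]$ we have $t_\zeta'\ge t^*/2$, so $t_\zeta$ is an
ordinary change of time from $[0,1]$ to $[0,t^*]$. The equation is then
\eqref{io}, with a smooth input $u$ which is linear in $s$ and satisfies
\[ \|u\|_1=\sum|s_i|,\qquad \|u\|_2^2\le CN\sum|s_i|^2 . \]
Hence $G=\psi_{t^*}(u)/\phi_{t^*}(u)$ for these $\zeta$. This holds first for
small real $s$, and then by analytic continuation.

An elementary function is a fixed linear combination of terms of the following
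kind. Add a fixed list of letters at each end of the word, form
$c(t^*,\Phi(0))$, and differentiate once in each added amplitude at zero. Apply
the deformation to each of these longer words, differentiate in the same way,
and substitute in the polynomial which defines $D$. By \eqref{growth} and
Cauchy's inequalities, the resulting function $\tilde D(\zeta,s)$ has these
properties:
\begin{itemize}
\item[(a)] It is holomorphic and bounded by $C$ for $|\zeta|<3$ and
$\|s\|_\infty<c_1/N$, and $\tilde D(1,s)=D(s)$.
\item[(b)] For each $\zeta\in[0,c_1/N]$ it is a quotient $P/Q$ of entire
functions of $s$, with $Q(0)=1$ and
$|P|+|Q|\le\exp\big(CN^2(1+\|s\|_\infty^2)\big)$.
\end{itemize}
Dividing $D$ by a constant, we may take the bound in (a) to be $1$.

\smallskip\noindent\emph{Step 3: poles.}
Let $g(\zeta,\lambda)=\tilde D(\zeta,s(\lambda))$. It is holomorphic for
$|\lambda|<c_1/N$. For $\zeta\in[0,c_1/N]$ and $R\ge1$, Jensen's formula and
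(b) show that it has at most $CN^2R^{2d}$ poles in $|\lambda|\le R$. These two
facts give $\rho_i(\zeta)\ge c_1N^{-2}i^{1/(2d)}$ for all $i$. By Lemma~4,
\[ \rho_i(1)\ge c_1N^{-2}\,i^{\,c_1/\log N}. \]
So $D(s(\lambda))$ is meromorphic in the whole plane. It has at most
$\exp(C\log^2N)$ poles in any fixed disc.

\smallskip\noindent\emph{Step 4: zeros.}
Let $D=D_0-\kappa D_1$. Write $g=g_0(\zeta)+\lambda h(\zeta,\lambda)$. Then
$|g_0|\le1$, and $|h|\le CN$ for $|\lambda|<c_1/N$. The function
\[ g^*(\zeta,\lambda)=\frac1{1+\lambda h(\zeta,g_0(\zeta)\lambda)} \]
is holomorphic for $|\zeta|<3$ and $|\lambda|<c_1/N$.

Let $\zeta\in[0,c_1/N]$ and $R\ge1$. If $g_0(\zeta)=0$, then $g^*$ has at most
one pole. Otherwise $g^*=g_0/g(\zeta,g_0\lambda)$, and its poles in
$|\lambda|\le R$ come from zeros of $P(s(\cdot))$ in the disc of radius
$|g_0|R$. Let $M$ be the number of these zeros. Since $P(0)=g_0$, Jensen's
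formula on the circle of radius $eR$ gives
\[ M\big(1+\log(1/|g_0|)\big)\le CN^2R^{2d}+\log(1/|g_0|). \]
So $M\le CN^2R^{2d}$, and the argument of Step~3 applies to $g^*$. As
$g_0(1)=D(0)$ is a nonzero constant, $D(s(\lambda))$ has at most
$\exp(C\log^2N)$ zeros in $|\lambda|\le2$.

\smallskip\noindent\emph{Step 5: conclusion.}
We use Rothstein's theorem \cite{Ro}. It concerns a function holomorphic on
$\Delta\times\{|\lambda|<r\}$, where $\Delta$ is a polydisc. If the function
extends meromorphically to $|\lambda|<R$ over every point of $\Delta$, then it
extends meromorphically to $\Delta\times\{|\lambda|<R\}$. By Step~3 this
applies to $(s,\lambda)\mapsto D(\lambda s)$, with $\Delta$ and $R$ arbitrarily
large. Hence $D_0$ and $D_1$ are meromorphic on $\C^N$. Equation
\eqref{cramer} continues to the connected set of admissible $s$, which proves
(i).

The curve $s(\lambda)$ passes through $0$, so it meets the polar sets of $D_0$
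and $D_1$ only for isolated $\lambda$. Thus \eqref{cramer} may be restricted to
it. Each point counted in (ii) is then a pole of $D_1(s(\lambda))$ or a zero of
$(D_0-\kappa D_1)(s(\lambda))$. Steps 3 and 4 give (ii).\done

Two standard facts about words will also be used.

\smallskip
(A) Let $X\in\fg$, and suppose that the flow of $X'$ from a compact set stays
in $U'$ up to time one. Then $e^{X'}$ is, on that set, a uniform limit of maps
$\Phi_s'$ whose broken trajectories stay in $U'$. This follows from the product
formulas for sums and brackets \cite[Section 4.8]{Fo}.

\smallskip
(B) There are a word and a holomorphic map $\sigma(\eta)$, defined near
$0\in U'$ and with admissible values, such that
$\Phi'_{\sigma(\eta)}(0)=\eta$. To see this, take a word and an admissible
point at which the rank of $s\mapsto\Phi_s'(0)$ is as large as possible. All
letters are tangent to the local image, so the rank is $q$. Append the inverse
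word with its amplitudes held fixed, and use the implicit function theorem.

\sect{V}{The case $n_j=1$}

An admissible $\Phi_s'$ which fixes $0$ preserves the fibre $V$. The germs at
$0$ of the restrictions of these maps to $V$ form a group $\Gamma$.

Fix a disc $\Delta\subset V$ about $0$ on which the map $\sigma$ of (B) is
defined. For $\gamma\in\Gamma$, apply part (i) of the Proposition to the word
of (B) followed by the word of $\gamma$. Give the first word the amplitudes
$\sigma(0,v)$, and give the second those of $\gamma$. This shows that the germ
$F\circ\gamma$ extends to a meromorphic function $F_\gamma$ on $\Delta$.
\emph{The disc is the same for all $\gamma$.}

We now continue all the $F_\gamma$ simultaneously. Call a \emph{curve} a family
$g=(g_\gamma)_{\gamma\in\Gamma}$ of meromorphic functions on a common disc, at
least one of which is injective. Let $\Sigma$ be the set of germs of curves,
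taken up to holomorphic change of parameter. Each curve is a chart on $\Sigma$.

The space $\Sigma$ is Hausdorff. Indeed, suppose that $g$ and $\tilde g$ have
the same germs along sequences of parameters tending to $0$. Let $g_\gamma$ be
injective, and put $h=g_\gamma^{-1}\circ\tilde g_\gamma$ on a small disc about
$0$. Then $\tilde g=g\circ h$ on this disc by the identity theorem. The map $h$
is injective because some component of $\tilde g$ is. So the two germs at $0$
coincide.

By \eqref{F}, the family $(F_\gamma)$ is a curve if $\Delta$ is small. Let $o$
be its germ at $0$. The component $\Sigma_0$ of $\Sigma$ containing $o$ is a
Riemann surface. Each $\gamma_0\in\Gamma$ acts biholomorphically on $\Sigma$ by
the permutation $(g_\gamma)\mapsto(g_{\gamma\gamma_0})$. We have
$F_{\gamma\gamma_0}=F_\gamma\circ\gamma_0$ on a disc which does not depend on
$\gamma$. Hence this permutation fixes $o$, and in the chart $v$ it is the map
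$\gamma_0$.

Lift these automorphisms to the universal cover of $\Sigma_0$, keeping a point
over $o$ fixed. The cover is the sphere, the plane or the disc. It follows that
there is one local coordinate on $V$ in which every element of $\Gamma$ is a
M\"obius transformation.

Let $X'\in\fk$ vanish at $0$. By (A), $e^{X'}$ is a uniform limit near $0$ of
admissible maps $\Phi_s'$. Put $\eta=\Phi_s'(0)$. The corrected maps
\[ \Phi'_{\sigma(0)}\circ(\Phi'_{\sigma(\eta)})^{-1}\circ\Phi_s' \]
fix $0$ and have the same limit. So $e^{X'}|_V$ is a M\"obius transformation,
and the same holds for every multiple of $X'$. Therefore $X'|_V$ is a
polynomial field of degree at most two. This gives $\dim\fh\le3$, a
contradiction.

\sect{VI}{The case $n_j\ge2$, and the end of the proof}

\noindent\emph{Magnification.}
Let $\mathcal D_\epsilon(p,v)=(\epsilon^3p,\epsilon v)$. Suppose that
$X'\in\fk^1$ and that the lowest order term $P$ of $X'|_V$ has degree
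$k\in\{1,2\}$. Then, uniformly on compact sets,
\[ \epsilon^{1-k}\mathcal D_\epsilon^*X'=P+O(\epsilon). \]
Indeed the $p$-component of the left side is $O(\epsilon^{4-k})$, and the
dependence of its $v$-component on $p$ contributes $O(\epsilon^{3-k})$.
Likewise $\epsilon^3\mathcal D_\epsilon^*Y'\to\partial/\partial p_i$ if
$Y'(0)=\partial/\partial p_i$, and
$\epsilon\mathcal D_\epsilon^*Y'\to\partial/\partial z_i$ if
$Y'(0)=\partial/\partial z_i$. By \eqref{F},
$\epsilon^{-1}F\circ\mathcal D_\epsilon\to z_1$.

We work from now on in the magnified coordinates, written as
$(z_1,z_2,\omega)$. Here $\omega\in\C^{q-2}$ collects the remaining coordinates
and carries the maximum norm. Choose points
$\omega_1=0,\omega_2,\dots,\omega_M$ such that every $\omega$ with
$|\omega|\le1$ is within $\frac12$ of one of them. Choose $L$ with
$2^L\ge2M$, and put $\delta=1/(14L)$. Consider the maps
\[ H_i(z_1,z_2,\omega)=\big(z_2+12(z_1^2-1),\ -z_1,\ \omega-\omega_i\big),
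   \qquad 1\le i\le M . \]
Each is a finite product of translations and of flows of $z_1\partial_2$,
$z_2\partial_1$ and $z_1^2\partial_2$.

By Lemma~3, the limits above and (A), we can choose in turn a small $\epsilon$,
words $\mathcal W_i$ with amplitudes $s^i$, and a number $r_1\in(0,\frac12)$,
such that the following hold.
\begin{itemize}
\item On the box $|z_1|,|z_2|,|\omega|\le2$, and for $|\lambda-1|\le r_1$, the
map $\Phi'_{\lambda s^i}$ differs from $H_i$ by less than $\delta$. Its broken
trajectories stay in $U'$.
\item On the same box, $|F/\epsilon-z_1|<\delta$.
\item The map $\sigma$ of (B) is defined near the disc $|z_1|\le3$, $z_2=0$,
$\omega=0$.
\end{itemize}

Next we choose a starting word. Evaluate $\sigma$ at the point
$(3(\lambda-1)/r_1,0,0)$, divide by $\lambda$, approximate by a polynomial on
$|\lambda-1|\le r_1$, and multiply by $\lambda$ again. This gives polynomial
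amplitudes $\sigma^*(\lambda)$ for the word of (B), with $\sigma^*(0)=0$. For
$|\lambda-1|\le r_1$ they are admissible, and the endpoint is within $\delta$
of $(3(\lambda-1)/r_1,0,0)$. We shall use words with amplitudes
\begin{equation}\label{long}
 s(\lambda)=\big(\sigma^*(\lambda),\ \lambda s^{i_1},\ \lambda s^{i_2},\ \dots\big).
\end{equation}
They all satisfy the hypotheses of the Proposition, with the same $d$ and $S$.

\smallskip\noindent\emph{Sheets.}
A \emph{sheet} of such a word is an injective holomorphic map $\lambda(z)$ from
$|z|<2$ into $|\lambda-1|<r_1$, with $s(\lambda(z))$ admissible, such that
\[ \Phi'_{s(\lambda(z))}(0)=(z,z_2(z),\omega(z)),\qquad
   |z_2(z)|\le2,\qquad|\omega(z)-\omega(0)|\le6\delta . \]
We call $\omega(0)$ its centre. By Rouch\'e's theorem, the starting word has a
sheet whose centre has norm at most $\delta$.

Take a sheet with $|\omega(0)|\le1$ and append $\mathcal W_i$. We claim that
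the longer word has two sheets whose images are disjoint and lie in the image
of the old one. We also claim that their centres are within $7\delta$ of
$\omega(0)-\omega_i$.

The old sheet lies in the box. The new first coordinate is therefore
$12(z^2-1)$ plus a term of modulus at most $2+\delta$. On the circles
$|z\mp1|=\frac14$ we have
\[ 12|z^2-1|\ge\tfrac{21}4>4+\delta . \]
By Rouch\'e's theorem, the new first coordinate takes every value of modulus
less than $2$ exactly once in each of the two discs $|z\mp1|<\frac14$. Compose
$\lambda(z)$ with the two inverse functions.

On these discs the new second coordinate has modulus at most
$\frac54+\delta<2$. Cauchy's inequality gives $|d\omega/dz|\le8\delta$ there,
so $\omega(z)$ varies by at most $4\delta$ on each disc. The new $\omega$
therefore varies by at most $6\delta$, and it is within $7\delta$ of
$\omega(0)-\omega_i$. This proves the claim.

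\smallskip\noindent\emph{Counting.}
Suppose that a word has $K$ disjoint sheets with centres of norm at most $1$.
At least $K/M$ of the centres are within $\frac12$ of the same $\omega_i$.
Append $\mathcal W_i$ once and then $\mathcal W_1$ a further $L-1$ times. The
descendants of the selected sheets have centres of norm at most
$\frac12+7L\delta=1$ throughout. At the end there are at least $2^LK/M\ge2K$ of
them.

Repeating this $k$ times gives a word \eqref{long} of length $N\le Ck$ with
$2^k$ disjoint sheets. By Rouch\'e's theorem on $|z-1|=\frac12$, each sheet
contains a solution of $F(\Phi'_{s(\lambda)}(0))=\epsilon$. Part (ii) of the
Proposition, with $\kappa=\epsilon$, now gives
\[ 2^k\le\exp\big(C\log^2(Ck)\big), \]
which is false for large $k$.

All the $\fh_j$ are therefore finite dimensional, and the reduced filter is a
cascade \eqref{cascade}.

\smallskip\noindent\emph{The linear equations.}
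By the theorems of Ado and Lie, $\fh_j$ generates a local holomorphic action of
a matrix group. Let $M_{ji}$ be the matrix whose one-parameter group acts as
the flow of $R_{ji}$. Put $B_{jk}=\sum_ir_{jki}M_{ji}$ and
$v_j=\Psi_j\cdot0$, extending the last function holomorphically to a full
neighbourhood of the identity matrix. Then \eqref{linear} implies
\eqref{cascade} by the chain rule.

\smallskip\noindent\emph{Other starting points.}
We have shown that the germs $b_k(t,\cdot)$ are tangent to a certain
submanifold. They pass, together with $c(t,\cdot)$, to a certain quotient of
it, and there they have the form \eqref{cascade}. Keep the submanifold, the
quotient and the algebras $\fh_j$ fixed. Each of these conditions then says
that some linear functions of the Taylor coefficients at $0$ vanish. The fields
satisfying the conditions form a Lie algebra, which acts on the functions
satisfying them.

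Now move the starting point for a time $s$ along $\partial_t+a$ or along some
$b_k$. Remove the drift at the new point, and pull the resulting germs back to
$0$ by the same flow. They depend analytically on $s$. In the first case they
are $b_k(t+s,\cdot)$ and $c(t+s,\cdot)$. In the second, their derivatives at
$s=0$ are iterated Lie derivatives along a letter. In both cases the conditions
hold to all orders at $s=0$, and hence for all $s$. Iterating this argument
proves the last assertion of the theorem.\done

\noindent Proof of the Corollary: By Lie's classification, a finite dimensional
transitive Lie algebra of fields on a line lies in the span of
$\partial_v,v\partial_v,v^2\partial_v$ for a suitable coordinate $v$. This
gives the first assertion.

In the second, the filter is already reduced. Its algebra $\fg$ is finite
dimensional, so it contains the time derivatives of the letters. It is thus
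normalized by $a\partial_\xi$. Hence $\fg+\C\,a\partial_\xi$ is a finite
dimensional algebra and lies in a copy of $\mathfrak{sl}_2$. There
$\operatorname{ad}\partial_\xi$ has a characteristic polynomial of the form
$z^3-\kappa z$, which gives $a'''=\kappa a'$.\done

\sect{VII}{Examples -- Two stages, and all simple algebras}

The algebra $\fg$ of the reduced filter is a quotient of the algebra of letters
of any equivalent analytic system. To see this, consider the numbers
$X_1\cdots X_i\,c(t,\cdot)(0)$, where the $X$'s are letters. When the times of
the letters increase and are less than $t$, these numbers are the Volterra
kernels of the map from input to output. By analyticity they are the same for
all equivalent systems, whatever the order of the times. Suppose that a Lie
polynomial in the letters vanishes for one system. In the reduced filter it
then sends each element of $\cO$ to a function which is flat at $0$, so it
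vanishes there too. In particular, \emph{a filter with infinite dimensional
$\fg$ is not equivalent to a single linear equation with analytic coefficients
and output.}

\medskip\noindent\emph{1. The telegraph circuit behind an integrator.}
Let $\theta(t)=\pm1$, $0\le t\le1$, be a stationary random telegraph signal with
jump rate $\nu>0$. Denote its expectation by $E_0$. Put
$x(t)=\int_t^1\theta(s)\,ds$, and change the law of $\theta$ by a density
proportional to $\exp(\frac12\int_0^1x^2ds)$. Define
\[ g_\pm(t,y)=E_0\Big\{\exp\Big[y\,x(t)+\frac12\int_t^1x^2ds\Big]
   \ \Big|\ \theta(t)=\pm1\Big\}. \]
These functions are entire in $(t,y)$. This is seen by summing over the number
of jumps and rescaling $[t,1]$ to unit length.

We have $\int_0^tx\,dy=x(t)y(t)+\int_0^t\theta y\,ds$. By Bayes' formula and
the Markov property, the conditional probabilities of $\theta(t)=\pm1$ are
proportional to $\psi_\pm(t)\,g_\pm(t,y(t))$, where
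\[ \dot\psi_\pm=\nu(\psi_\mp-\psi_\pm)\pm y\,\psi_\pm,\qquad
   \psi_\pm(0)=\tfrac12 . \]
With $q=(\psi_+-\psi_-)/(\psi_++\psi_-)$, the optimal filter is
\[ \frac{dq}{dt}=-2\nu q+(1-q^2)\,y(t),\qquad
   c=\frac{(1+q)g_+-(1-q)g_-}{(1+q)g_++(1-q)g_-}\,. \]
This is the Riccati circuit of \cite[Section V]{Z}, fed with $y$ in place of
$dy/dt$. It has two integrators, $y$ and $q$.

Here $b=\partial_y$ and $a=(-2\nu q+y(1-q^2))\partial_q$. Bracketing $b$ with
$a$ once and twice gives multiples of $(1-q^2)\partial_q$ and
$(1+q^2)\partial_q$. These generate the copy of $\mathfrak{sl}_2$ spanned by
$\partial_q,q\partial_q,q^2\partial_q$. A third bracket with $a$ gives a
nonzero multiple of $yq\partial_q$ modulo $\mathfrak{sl}_2$. So the closure of
$\fg$ contains $\partial_y$ and $\mathfrak{sl}_2\otimes\C[y]$.

The common kernel at $0$ of the differentials of $\cO$ is invariant under the
linear field $y\partial_q$. If it were nonzero it would contain $\partial_q$,
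whereas $\partial c/\partial q\ne0$. Thus the filter is reduced, and $\fg$ is
infinite dimensional. Two stages are necessary.

\medskip\noindent\emph{2. Every finite dimensional simple algebra occurs.}
Let $\mathfrak s$ be such an algebra over $\C$. Its adjoint representation has
a basis of weight vectors in which the Chevalley generators $e_i,f_i$ have
nonnegative entries (Lusztig; see \cite{Ge}). Put $B=\sum(e_i+f_i)$. This is an
irreducible nonnegative matrix, since an invariant coordinate subspace would be
a subrepresentation.

Let $H$ be a real element of the Cartan subalgebra on which the simple roots
take distinct positive values. The $e_i$ and $f_i$ are eigenvectors of
$\operatorname{ad}H$ with distinct eigenvalues. Hence $B$ and $H$ generate
$\mathfrak s$.

Let $\lambda$ be the Perron eigenvalue of $B+\frac12H^2$. Let $P$ be the
diagonal matrix formed from its positive left eigenvector. Then
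$P(B+\frac12H^2-\lambda)P^{-1}$ has nonnegative off-diagonal entries and zero
column sums. It is the forward generator of a finite Markov chain. Start the
chain from the uniform law, and let $x=\theta=H_{ii}$ when it is in state $i$.
Zakai's equation, in Stratonovich form, is
\[ d\psi=P(B-\lambda)P^{-1}\psi\,dt+H\psi\circ dy . \]
Its letters generate a copy of $\mathfrak s$. The output depends on the input,
because $x(0)$ has positive variance. The algebra of the reduced filter is
therefore a nonzero quotient of $\mathfrak s$. So it equals $\mathfrak s$, and
so does the algebra of the first stage.

\sect{VIII}{Remarks}

The linear equation, the removal of the drift and the Riccati circuit are taken
from \cite{Z}, where they are derived for a finite Markov chain. The present
note goes in the opposite direction. It starts from a realization and deduces
that linear equations must lie behind it.

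The Lie algebraic study of filters goes back to Brockett and Clark \cite{BC}
and to Mitter; see \cite{Br,HM}. Its basic principle is that a finite
dimensional filter yields a representation of the estimation algebra by vector
fields. Arguments of this kind rule out filters for the cubic sensor \cite{HMS}
and for other classes of diffusions \cite{CM}. They do not say which algebras
of vector fields can occur. The classification results of Yau and Hu
\cite{YH}, and the recent ones of Kang, Dong and Yau \cite{KDY}, concern
diffusions whose estimation algebra is assumed to be finite dimensional. The
filters of Bene\v s \cite{Be} belong to that class. Marcus and Willsky
\cite{MW} found filters in which a Kalman--Bucy filter drives a triangular
nonlinear system.

The theorem above needs no signal model and no finiteness assumption on a Lie
algebra. Example~1 shows that the algebra of a reduced optimal filter can be
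infinite dimensional. By the theorem, none of its primitive stages is one of
Cartan's infinite algebras. Unless the output is deterministic, it has a
nonzero finite dimensional quotient, namely its first stage. I know of no
earlier restriction of this kind for general signals.

Several of the ideas used are known in other settings. The passage from almost
every path to smooth inputs is also a step in \cite{HMS}. Lemma~2 is an
analytic form of a standard construction for transitive Lie algebras
\cite{Gu2}. Cascade decompositions of control systems were studied by Krener
\cite{Kr} and Fliess \cite{Fl}. Lemma~4 is a meromorphic analogue of Lelong's
theorem on the order of an entire function depending on a parameter \cite{LG}.
Hankel determinants with a parameter have been used in extension problems by
E.~E.~Levi and by Sadullaev. Section~V parallels the theorem of Fuchs and
Painlev\'e that an equation $\dot v=R(t,v)$, rational in $v$ and without
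movable branch points, is a Riccati equation. The maps $H_i$ are H\'enon
horseshoes \cite{DN}, and approximation by products of flows is the method of
Anders\'en and Lempert \cite{Fo}. The new steps are the deformation of time in
Section~IV and the use of the resulting count of zeros against Cartan's
algebras.

The theorem is local, and it gives a necessary condition only. For instance,
$\sqrt{1+y(t)}$ is the output of a cascade. It is not meromorphic in the input,
so by Lemma~1 it is never optimal. Analyticity in $t$ is essential to
Section~IV, and nothing is claimed for filters which are merely smooth.

The independence of signal and noise cannot be dropped. Given any system
\eqref{filter} with $m=1$, define $y$ by $dy=c(t,\xi)\,dt+dw$ up to an exit
time. The signal $x=c(t,\xi)$ is then a function of the past observations, and
the system is its optimal filter.

\end{document}
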